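# Exact conditions for the oracle property in spike and slab regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran and Rao (2011) gave rates for a two-component prior under which the posterior mean of a rescaled spike and slab model has an oracle property in fixed dimension. They left general priors as a conjecture. We determine exactly which priors have the property, understood as $n^{1/2}$-equivalence in Euclidean norm to least squares on the true model. The hypervariances are i.i.d. from an arbitrary distribution, and the dimension $p<n$ may grow in proportion to $n$. We assume normal errors, a suitable variance estimator and a well-conditioned design. The nonzero coefficients must have a common order well above $(\log p/n)^{1/2}$ and must not be too numerous. The property then holds in all such designs if and only if it holds in the orthogonal design, and this is equivalent to two one-dimensional conditions. For the two-component prior with spike $w$, slab $W$ and a uniform complexity parameter, and $p_0=o(p)$ nonzero coefficients of constant order, the exact conditions are $pw^2\to0$, $W/\{(np_0)^{1/2}+p_0^2\}\to\infty$ and $\log W=o(n)$. In fixed dimension the errors need only have finite variance.

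*Keywords:* Growing dimension; Normal scale mixture; Oracle property; Posterior mean; Two-component prior

## 1. Introduction

Mitchell and Beauchamp (1988) gave the name "spike and slab" to a prior that mixes a point mass at zero with a diffuse component. George and McCulloch (1993) made both components normal, so that choosing between them amounts to choosing a variance. Ishwaran and Rao (2005) allowed this hypervariance a general distribution, and rescaled the response so that the prior keeps its influence in large samples. The resulting class also contains continuous shrinkage priors such as the horseshoe (Carvalho et al., 2010).

Ishwaran and Rao (2011) asked when the posterior mean in such a model behaves like least squares on the true variables, which is the oracle property of Fan and Li (2001). Their theorem concerns a fixed number $p$ of variables and a hypervariance with two values, a spike $w=O(n^{-1})$ and a slab $W\to\infty$ with $W=O(n)$. They noted that orthogonal designs appeared to need much less. They conjectured that a general prior must enforce sparsity, and suggested a spike of order $n^{-1}$.

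Later work on correlated designs has mostly given sufficient conditions, reached through consistency of the posterior over models. Narisetty and He (2014) proved such consistency for two-component priors with $\log p=o(n)$, and Jiang and Sun (2019) treated more general spikes and slabs. Normal approximations to the posterior were obtained by Castillo et al. (2015) for point-mass priors and by Song and Liang (2023) for continuous priors. Jiang and Li (2019) derived oracle properties, including one for the mean, from bounds on the probability of wrong models.

More is known at or near orthogonality. For orthogonal designs, Tang et al. (2018) showed that a thresholded posterior mean can be an oracle estimator under polynomial-tailed mixing distributions, but not under a class of exponential-tailed ones. Paul et al. (2023) treated groups of coefficients. Wakayama (2026) gave necessary and sufficient conditions, for three prior families and an orthogonal design, under which the posterior mean has the oracle risk to first order. Han (2026) carried risk comparisons between global-local priors from normal means to suitably perturbed designs.

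Our main result (Theorem 1) characterizes the oracle property of the unthresholded posterior mean for an arbitrary hypervariance distribution. It assumes normal errors, a well-conditioned design with $p<n$, and nonzero coefficients that are strong and of comparable size; Section 3.1 has the precise conditions. Two conditions on the prior, one for the spike and one for the slab, are necessary and sufficient. Neither involves the design, so within this class correlation imposes no further requirement. Model consistency is not needed: the conditions can hold while the posterior probability of the true model tends to zero.

Theorem 2 gives the characterization for fixed $p$ with errors of finite variance. It shows that a form of enforced sparsity is necessary for the oracle property, but that the rate $n^{-1}$ is not. Theorem 3 gives exact rates for the original hierarchy of Ishwaran and Rao (2011) in sparse models of growing dimension.

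Section 2 describes the models and defines the oracle property. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Spike and slab regression

The data follow

$$y=X\beta_0+\varepsilon,\tag{1}$$

where the errors are independent with mean zero and variance $\sigma_0^2>0$. The design $X$ is a nonrandom $n\times p$ matrix whose columns have squared length $n$, so $C_n=n^{-1}X^\top X$ has unit diagonal. Let $\alpha_0$ be the support of $\beta_0$ and $p_0=\#\alpha_0$. Unless stated otherwise, everything except $\sigma_0$ may depend on $n$.

### 2.1. Rescaled spike and slab models

Given an estimator $\hat\sigma$, the working model is

$$(\tilde y\mid\theta)\sim \mathrm N(X\theta,nI_n),\qquad \tilde y=\hat\sigma^{-1}n^{1/2}y,\qquad(\theta\mid\gamma)\sim\mathrm N(0,\Gamma),\tag{2}$$

with $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_p)$. We estimate $\beta_0$ by $\hat\beta=\hat\sigma n^{-1/2}\mathbb E(\theta\mid\tilde y)$. Our general prior is

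$$\gamma_1,\dots,\gamma_p\overset{\text{iid}}\sim G,\tag{3}$$

where $G=G_n$ is any distribution on $[0,\infty)$. We also consider the prior of Ishwaran and Rao (2011),

$$(\gamma_k\mid\varpi)\overset{\text{iid}}\sim G_\varpi:=(1-\varpi)\delta_w+\varpi\delta_W,\qquad\varpi\sim\text{Uniform}[0,1],\tag{4}$$

with $0\le w<W$.

### 2.2. Shrinkage and the oracle property

Let $Z$ be standard normal, let $\phi_v$ be the $\mathrm N(0,v)$ density, and put $\phi=\phi_1$. Suppose that a single coefficient $\theta$ is drawn from the prior (2)–(3) and that $u=\theta+Z$ is observed. Then $u$ has density $m(u)=\int\phi_{1+\gamma}(u)G(d\gamma)$. The posterior mean and the amount of shrinkage are

$$\psi(u)=u\,\mathbb E\Big(\frac{\gamma}{1+\gamma}\,\Big|\,u\Big),\qquad\kappa(u)=u-\psi(u)=u\,\mathbb E\Big(\frac1{1+\gamma}\,\Big|\,u\Big).\tag{5}$$

By monotone likelihood ratios, $\psi$ is odd and nondecreasing, and $\kappa(u)/u$ is nonincreasing for $u>0$.

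**Definition 1.** Let $\hat\beta^\circ$ be the least squares estimator constrained to vanish outside $\alpha_0$. We say that $\hat\beta$ has the *oracle property* if $n^{1/2}\|\hat\beta-\hat\beta^\circ\|\xrightarrow{\rm p}0$, where $\|\cdot\|$ is the Euclidean norm.

This asks for more than Theorem 1 of Ishwaran and Rao (2011) concludes. There the estimates of the zero coefficients are $o_p(1)$, and the normal limit is centered at $(1+o_p(1))\beta_0$. Here those estimates are jointly $o_p(n^{-1/2})$, and the limit theory of $\hat\beta^\circ$ passes to $\hat\beta$ with exact centering.

## 3. The oracle property for the posterior mean

### 3.1. Conditions

A sequence $r=r_n>0$ measures the signal strength. Coefficients of constant order correspond to $r=n^{1/2}$. For constants $0<\lambda\le\Lambda<\infty$, we use the following conditions on the data:

$$\lambda I_p\le C_n\le\Lambda I_p.\tag{6}$$

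$$p<n,\quad p_0\ge1,\quad\limsup p_0/p<1,\quad r^2/\log p\to\infty,\quad p_0=O(r^2).\tag{7}$$

$$n^{1/2}|\beta_{0,k}|/r\ \text{ is bounded away from }0\text{ and }\infty,\text{ uniformly in }k\in\alpha_0.\tag{8}$$

$$\varepsilon\sim\mathrm N(0,\sigma_0^2I_n),\quad\hat\sigma\text{ is independent of }X^\top y,\quad\log(\hat\sigma/\sigma_0)=O_p(p^{-1/2}).\tag{9}$$

The conditions on the prior are

$$p\,\mathbb E\{\psi(Z)^2\wedge1\}\to0,\tag{10}$$

$$p_0^{1/2}\kappa(ar)\to0\quad\text{for every }a>0.\tag{11}$$

Condition (10) says that the spike removes pure noise. Condition (11) says that the slab leaves signals almost unshrunk.

**Remark 1.** With normal errors and $\limsup p/n<1$, the residual mean square from the full least squares fit satisfies (9). When $r=n^{1/2}$, the last two requirements of (7) are automatic.

### 3.2. The oracle result

Put $\theta_0=n^{1/2}\beta_0/\hat\sigma$ and $\xi=n^{-1/2}X^\top\varepsilon/\hat\sigma$. The likelihood of $b=\theta-\theta_0$ under (2) is proportional to $\exp(b^\top\xi-b^\top C_nb/2)$. Let $C_{n,[\alpha_0]}^{-1}$ be the inverse of the $\alpha_0$ block of $C_n$, padded with zeros. Writing $\mathbb E(b\mid\xi)$ for the posterior mean of $b$, we have

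$$n^{1/2}(\hat\beta-\hat\beta^\circ)=\hat\sigma\{\mathbb E(b\mid\xi)-b^\circ\},\qquad b^\circ=C_{n,[\alpha_0]}^{-1}\xi.\tag{12}$$

Most of the work goes into the following lemma.

**Lemma 1.** *Assume (3), (6), (7), (10) and (11). Let $\theta_0$ be nonrandom with support $\alpha_0$ and $|\theta_{0,k}|\asymp r$ uniformly in $k\in\alpha_0$. If $\xi\sim\mathrm N(0,C_n)$, then $\|\mathbb E(b\mid\xi)-b^\circ\|\xrightarrow{\rm p}0$.*

When $C_n=I_p$, the $k$th coordinate of this difference is $\psi(\xi_k)$ for $k\notin\alpha_0$ and $-\kappa(\theta_{0,k}+\xi_k)$ for $k\in\alpha_0$. This is where (10) and (11) come from. In a correlated design, the score of each null variable is perturbed by all the other null coefficients. We change measure so that this perturbation is independent of the variable's own score. Its effect is then polynomially small, while the change of measure costs less than any power.

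The ingredients have precedents. Bounding the numerator and denominator of a posterior separately is standard (Ghosal et al., 2000). Isolating one coordinate is the cavity method (Mézard and Montanari, 2009). Our denominator bound is the naive mean-field inequality, studied for regression by Mukherjee and Sen (2022).

**Theorem 1.** *Consider model (2) with prior (3), and let $p,p_0,r$ satisfy (7). The following are equivalent.*

*(a) The oracle property holds for all designs, coefficients and variance estimators satisfying (6), (8) and (9).*

*(b) The oracle property holds for all coefficients satisfying (8) when $C_n=I_p$, the errors are normal and $\hat\sigma=\sigma_0$.*

*(c) Conditions (10) and (11) hold.*

For fixed $p$ we can drop normality and allow dependent hypervariances. Define the probability measure

$$\tilde G(d\gamma)\propto(1+\gamma)^{-1/2}G(d\gamma).\tag{13}$$

**Theorem 2.** *Let $p\ge2$ be fixed. Suppose that the prior for $\gamma$ in (2) has a density with respect to $G^{\otimes p}$ lying between two positive constants that do not depend on $n$. The following are equivalent.*

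*(a) The oracle property holds for every fixed $\beta_0$ with $0<p_0<p$, every design satisfying (6), all errors as in (1), and every $\hat\sigma$ that converges in probability to a positive constant.*

*(b) It holds for every such $\beta_0$ when $C_n=I_p$, the errors are normal and $\hat\sigma=\sigma_0$.*

*(c) $\tilde G$ converges weakly to $\delta_0$, and $\kappa(an^{1/2})\to0$ for every $a>0$.*

*For prior (4), these statements hold if and only if $w\to0$, $W/n^{1/2}\to\infty$ and $\log W=o(n)$.*

**Remark 2.** Suppose that (c) holds, $C_n\to C>0$, the errors are i.i.d., and the rows of $X$ satisfy $\max_i\|x_i\|^2=o(n)$. The Lindeberg theorem applied to $\hat\beta^\circ$ then gives $n^{1/2}(\hat\beta-\beta_0)\rightsquigarrow\mathrm N(0,\sigma_0^2C_{[\alpha_0]}^{-1})$. The hypotheses of Ishwaran and Rao (2011) also admit $W=O(n^{1/2})$. In that range Definition 1 fails, and the factor $1+o_p(1)$ in their statement absorbs the bias.

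**Remark 3.** The convergence $\tilde G\to\delta_0$ is the enforced sparsity that the oracle property requires. It may be arbitrarily slow, and orthogonal designs need it as well.

### 3.3. Two-component and continuous priors

We begin with a nonrandom complexity parameter.

**Corollary 1.** *Assume (7) with $r=n^{1/2}$. Let $G=G_\varpi$ with $0<\varpi<1$, and put $A=W^{1/2}(1-\varpi)/\varpi$. Then (10) and (11) hold if and only if*

$$pw^2\to0,\qquad W/(np_0)^{1/2}\to\infty,\qquad A/p\to\infty,\qquad\log A=o(n).\tag{14}$$

**Remark 4.** Let $p\to\infty$, $w=n^{-1}$ and $W=n^2$, and choose $\varpi$ so that $A=p(\log p)^{1/4}$. Then (14) holds. Yet in the setting of Theorem 1(b) the posterior probability of the true model tends to zero, as verified in the Appendix. Theorem 1 therefore cannot be obtained from model consistency.

Under (4) with $p\to\infty$, the hypervariances are too dependent for Theorem 1 or 2 to apply. The estimates behind Lemma 1 can, however, be integrated over $\varpi$.

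**Theorem 3.** *Consider model (2) with prior (4). Assume (7) with $r=n^{1/2}$ and $p_0=o(p)$. Then statements (a) and (b) of Theorem 1 are each equivalent to*

$$pw^2\to0,\qquad\frac{W}{(np_0)^{1/2}+p_0^2}\to\infty,\qquad\log W=o(n).\tag{15}$$

The horseshoe provides a continuous example.

**Corollary 2.** *Assume (7). Let $\gamma^{1/2}/\tau$ be standard half-Cauchy under $G$, where $0<\tau\le1/2$. Then (10) and (11) hold if and only if*

$$\tau=o(p^{-1}\log p),\qquad p_0=o(r^2),\qquad\log(1/\tau)=o(r^2).$$

**Remark 5.** On our scale, the horseshoe result of Tang et al. (2018) assumes $p\tau^c\to0$ for some $c\in(0,1)$, with fixed $p_0$ and an orthogonal design. The posterior approximation of Song and Liang (2023), which is designed for $p\ge n$, requires all but $p^{-2}$ of the prior mass to lie within $o(1/p)$ of zero. For a normal spike this forces $w=o(p^{-2})$. Under our conditions the exact requirement for the mean is $w=o(p^{-1/2})$.

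## 4. Discussion

Under the conditions of Theorem 1, whether a prior yields an oracle posterior mean can be decided from a single normal observation. The answer is the same for orthogonal designs as for the whole well-conditioned class, including logarithmic factors.

Three restrictions remain. We do not treat $p\ge n$, where several of the papers cited above give sufficient conditions for related properties. In growing dimension we use normality of the errors, through an exact change of measure. Finally, the nonzero coefficients must have a common order larger than $(\log p/n)^{1/2}$, so the results say nothing about coefficients near the detection boundary.

## Appendix. Proofs

Write $S=\alpha_0$, $J=\alpha_0^c$ and $C=C_n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, and inequalities are asserted for large $n$. Let $\pi$ be the prior law of one coefficient under (3), and let $\pi(\theta)$ be its density at $\theta\ne0$. Put $L=m/\phi$. Then $L\ge L(0)$, and $(\log L)'=\psi$ by Tweedie's formula (see Efron, 2011).

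We first prove two one-dimensional lemmas.

**Lemma 2.** *Assume (7) and (11), and fix $0<a_1<a_2$. Uniformly in $a_1r\le|\theta|\le a_2r$, we have $\pi(\theta)>0$ and*

$$|(\log\pi)'(\theta)|=|\theta|\,\mathbb E(\gamma^{-1}\mid\theta)=o(p_0^{-1/2}),\qquad(\log\pi)''(\theta)=o(p_0^{-1}),\qquad\frac{m(0)}{\pi(\theta)}\le e^{o(r^2)}.$$

*Also, $\pi(I)\lesssim m(0)$ for every interval $I$ of length one.*

**Proof.** Fix $0<a\le a_1/2$, and put $u=ar$ and $x=\kappa(u)/u$. By (11) and (7), $rx=o(p_0^{-1/2})$ and $x=o(p_0^{-1})$. Let $Q$ be the law of $\gamma$ given $u$. Since $\int(1+\gamma)^{-1}dQ=x$, Markov's inequality gives $Q\{\gamma\ge1/(4x)\}\ge1/2$.

For $\gamma>0$, the ratio $R(\gamma)=\phi_\gamma(\theta)/\phi_{1+\gamma}(u)$ satisfies

$$e^{-\theta^2/(2\gamma)}\le R(\gamma)\le(1+1/\gamma)^{1/2}e^{-3\theta^2/(8\gamma)}.$$

With $R(0)=0$, it follows that $\pi(\theta)/m(u)=\int R\,dQ\ge e^{-2x\theta^2}/2$. The law of $\gamma$ given $\theta$ is proportional to $R\,dQ$. Splitting at $\gamma=1/(16x)$ gives, for $j=1,2$,

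$$\mathbb E(\gamma^{-j}\mid\theta)\le(16x)^j+2\int_{\gamma>0}\gamma^{-j}(1+1/\gamma)^{1/2}e^{-\theta^2/(4\gamma)}dQ\lesssim x^j+\theta^{2-2j}x.$$

For the last step, multiply the integrand by $(1+\gamma)\theta^{2j-2}$. The result is at most $s^{j-1}(1+s)^{3/2}e^{-s/4}$ with $s=\theta^2/\gamma$, and this is bounded.

The derivative bounds now follow from $(\log\pi)'=-\theta\,\mathbb E(\gamma^{-1}\mid\theta)$ and $(\log\pi)''=-\mathbb E(\gamma^{-1}\mid\theta)+\theta^2\mathrm{Var}(\gamma^{-1}\mid\theta)$. Next, $m(0)\le e^{u^2/2}m(u)$ gives $\log\{m(0)/\pi(\theta)\}\le(a^2/2+o(1))r^2$, and $a$ is arbitrary. Finally, if $I$ has midpoint $s$, then $\phi(1/2)\pi(I)\le m(s)\le m(0)$. □

Under (7) and (10), choose $M=M_n$ such that

$$p=o(M),\qquad\log M=o(r^2),\qquad M\,\mathbb E\{\psi(Z)^2\wedge1\}\le1.\tag{A.1}$$

The smaller of $pr$ and $1/\mathbb E\{\psi(Z)^2\wedge1\}$ is one choice. Define $T$, $q$ and $t$ by

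$$T=32(\lambda^{-1}\log M)^{1/2},\qquad q=(Mp)^{-1/2}=\mathbb P(|Z|>t).$$

Then $pq\to0$, $M^{-1}\le q\le M^{-1/2}$, $t\to\infty$, $t\le T=o(r)$, $\phi(t)\lesssim tq$ and $e^T=M^{o(1)}$.

Let $\pi_T$ be $\pi$ conditioned on $[-T,T]$. For $c\in[\lambda,1]$, let $U=c^{1/2}\theta+Z$ with $\theta\sim\pi_T$ independent of $Z$. Write $L_c\phi$ for the density of $U$, and put $\psi_c(u)=\mathbb E(\theta\mid U=u)$. The function $\psi_c$ is odd, nondecreasing and bounded by $T$, and $(\log L_c)'=c^{1/2}\psi_c$.

**Lemma 3.** *Under (A.1), uniformly in $c\in[\lambda,1]$:*

*(i) $\psi_c\lesssim\psi\le1$ on $[0,t]$, and $L_c(t)\le2L_c(0)\le2$;*

*(ii) $\mathbb P(|U|>t)\lesssim T^2q$;*

*(iii) $\mathbb E\psi_c(|U|+1)^2\le qM^{o(1)}$ and $\int\theta^2d\pi_T\le M^{-1/4+o(1)}$.*

**Proof.** (i) The function $e^{u^2/2}\mathbb P(|Z|>u)$ decreases on $[0,\infty)$. Hence, for $0\le u\le t$,

$$\psi(u)^2\wedge1\le\frac1{M\,\mathbb P(|Z|>u)}\le pq\,e^{-t(t-u)/2}.$$

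Thus $\psi\le1$ on $[0,t]$ and $\int_0^t\psi\to0$, so $L(t)\le2L(0)$.

For $u\ge0$, $\psi_c(u)$ is the posterior mean of $|\theta|\tanh(c^{1/2}u|\theta|)$. This is nondecreasing in $|\theta|$, so removing the truncation cannot reduce the mean. Using $c(1+\gamma)\le1+c\gamma\le1+\gamma$, we obtain

$$\psi_c(u)\le\frac{u\int c^{1/2}\gamma(1+c\gamma)^{-3/2}e^{u^2c\gamma/\{2(1+c\gamma)\}}dG}{\int(1+c\gamma)^{-1/2}dG}\le\frac{\psi(u)L(u)}{c\,L(0)}.$$

Therefore $\psi_c\lesssim\psi$ on $[0,t]$ and $L_c(t)/L_c(0)\to1$. Also $L_c(0)=\int e^{-c\theta^2/2}d\pi_T\le1$.

(ii) The law $\pi_T$ is a mixture of centered uniform laws, so the density of $U$ is symmetric and unimodal. Outside $[-t,t]$ it is therefore at most $2\phi(t)\lesssim tq$. In addition, $\mathbb P(|U|>2T)\le\mathbb P(|Z|>T)\le q$.

(iii) For $|u|\le t-1$, the density of $U$ is at most $2e^t\phi(|u|+1)$. By (i), this range contributes $O(e^t/M)$. The remaining range contributes at most $T^2\,\mathbb P(|U|>t-1)\lesssim T^4e^tq$. Finally, with $c=1$,

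$$\mathbb E\theta^2=\mathbb E(\theta U)=\mathbb E\{U\psi_1(U)\}\le\{(1+T^2)qM^{o(1)}\}^{1/2}\le M^{-1/4+o(1)}.\qquad\square$$

**Proof of Lemma 1.**

*Step 1: a change of measure.* Put

$$B=C_{SS}^{-1}C_{SJ},\quad H=C_{JJ}-C_{JS}B,\quad c_k=H_{kk},\quad\hat b=C^{-1}\xi,\quad\zeta=H\hat b_J,\quad z_k=c_k^{-1/2}\zeta_k.$$

By (6), $B$ has bounded operator norm, $\sum_{j,k}B_{jk}^2\lesssim p_0$, the spectrum of $H$ lies in $[\lambda,\Lambda]$, and $c_k\in[\lambda,1]$. Moreover $\zeta\sim\mathrm N(0,H)$ and $b_S^\circ=\hat b_S+B\hat b_J$.

Let $f$ be the $\mathrm N(0,C_{SS}^{-1})$ density. Completing the square shows that the likelihood is proportional to

$$K(b):=f(b_S^\circ)\,e^{b^\top\xi-b^\top Cb/2}=f(b_S+Bb_J-b_S^\circ)\,e^{b_J^\top\zeta-b_J^\top Hb_J/2}.\tag{A.2}$$

Let $\eta\sim\mathrm N(0,C^{-1})$. For measurable $F\ge0$ and every fixed $b_J$,

$$\mathbb E\int F(b_J,\hat b-b)K(b)\,db_S=\mathbb EF(b_J,\eta).\tag{A.3}$$

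Indeed, the first exponential in (A.2) changes the law of $\hat b$ into that of $b+\eta$. The expected integrand is therefore $\mathbb E\{F(b_J,\eta)f(b_S+\eta_S+B(b_J+\eta_J))\}$, and the factor $f$ integrates to one in $b_S$.

*Step 2: a modified prior.* The posterior of $b$ is proportional to $K\,d\mu$, where $\mu=\bigotimes_k\mu_k$ and

$$\mu_k=\frac{\pi(\theta_{0,k}+\cdot\,)}{\pi(\theta_{0,k})}\quad(k\in S),\qquad\mu_k=\frac{\pi}{\pi([-T,T])}\quad(k\in J).$$

For $k\in S$, let $g_k$ be the log density of $\mu_k$ on $[-T,T]$, continued outside this interval by its tangent lines. Define $\tilde\mu_k(ds)=e^{g_k(s)}ds$ for $k\in S$ and $\tilde\mu_k=\pi_T$ for $k\in J$. Then $\mu$ and $\tilde\mu=\bigotimes_k\tilde\mu_k$ agree on the box $\mathcal B=[-T,T]^p$.

By Lemma 2, there is a nonrandom $\rho\to0$ such that

$$g_k(0)=0,\qquad|g_k'|\le\rho p_0^{-1/2},\qquad|g_k''|\le\rho/p_0\ \text{ a.e.}\tag{A.4}$$

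After enlarging $\rho$, we also have, for all $k$ and $s$,

$$(\mu_k+\tilde\mu_k)\{s':|s'|>T,\ |s'-s|\le1/2\}\le e^{\rho s^2}.\tag{A.5}$$

To see this, note that the set is empty unless $|s|\ge T-1/2\to\infty$. For $k\in J$ its mass is at most one, by unimodality. For $k\in S$, the density of $\tilde\mu_k$ is at most $e^{|s'|}$, and so is that of $\mu_k$ when $|s|\le|\theta_{0,k}|/4$. For larger $|s|$, the $\mu_k$-mass is at most $e^{o(r^2)}$ by Lemma 2.

Let $v_k=g_k'(0)$ on $S$ and $v_k=0$ on $J$, so that $\|v\|\le\rho$. Define

$$\Omega=\Big\{\|\hat b\|_\infty\le T/4,\ |v^\top\hat b|\le1,\ \max_{k\in J}|z_k|\le t-2/t\Big\},\qquad\Delta^2=\sum_{k\in J}\psi(|z_k|+2/t)^2.$$

We have $\phi(s-2/t)\le e^2\phi(s)$ for $s\le t$. Hence

$$\mathbb P(\Omega^c)\lesssim pe^{-\lambda T^2/32}+\rho^2+pq\to0,\qquad\mathbb E(1_\Omega\Delta^2)\lesssim p/M\to0.$$

On $\Omega$ we also have $\Delta\le p^{1/2}$ and $\|b^\circ\|\lesssim p^{1/2}T$.

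*Step 3: the region outside the box.* Put $R_0=\int_{\mathcal B^c}(1+\|b\|)K\,d(\mu+\tilde\mu)$. We claim that

$$\mathbb E(1_\Omega R_0)\le M^{-2}.\tag{A.6}$$

For either measure, partition $\mathcal B^c$ according to the nonempty set $D=\{k:|b_k|>T\}$. On the part indexed by $D$,

$$1+\|b\|\le(1+p^{1/2}T)\prod_{k\in D}(1+|b_k|).$$

Because $C$ has unit diagonal, Jensen's inequality gives $K(b)\le e^{|D|}\int K(b+s)\,ds$, where $s$ is supported on $D$ and ranges over $[-1/2,1/2]^D$. By (A.5), this part of the integral is at most

$$(1+p^{1/2}T)\int K(b)\prod_{k\in D}\big\{(2+|b_k|)e^{1+\rho b_k^2}1_{|b_k|>T/2}\,db_k\big\}\prod_{k\notin D}1_{|b_k|\le T}\,\mu_k(db_k).$$

Write $\eta=\hat b-b$. On $\Omega$, (A.4) gives

$$\sum_{k\in S\setminus D}g_k(b_k)\le\rho T^2+1+|v^\top\eta|+\sum_{k\in D}|b_k|.$$

For $k\in D$ we have $|\eta_k|\ge|b_k|/2\ge T/4$ on $\Omega$, and so

$$(2+|b_k|)e^{1+\rho b_k^2+|b_k|}\le e^{\lambda\eta_k^2/16}\le M^{-4}e^{\lambda\eta_k^2/8}.$$

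For $k\in D\cap J$, retain from $\Omega$ the constraint $|b_k+\eta_k|\le T/4$, whose integral in $b_k$ is $T/2$. Applying (A.3), the expectation of this part on $\Omega$ is at most

$$M^{1/2+o(1)}(TM^{-4})^{|D|}\,\mathbb Ee^{|v^\top\eta|+\lambda\|\eta_D\|^2/8}\le M^{1/2+o(1)}(2TM^{-4})^{|D|}.$$

Here we used the Cauchy–Schwarz inequality and $\mathrm{Cov}(\eta)\le\lambda^{-1}I$. Summing over $D\ne\emptyset$ gives $M^{-5/2+o(1)}$, which proves (A.6).

The same bound on the $g_k$, with $D=\emptyset$, shows that for $F\ge0$,

$$\mathbb E\Big\{1_\Omega\int_{\mathcal B}F(b_J,\hat b-b)K\,d\mu\Big\}\le M^{o(1)}\,\mathbb E\{F(b_J,\eta)e^{|v^\top\eta|}\}.\tag{A.7}$$

On the right, $b_J$ has i.i.d. $\pi_T$ coordinates and is independent of $\eta$. Taking $F=1$ and using (A.6),

$$\mathbb E\Big\{1_\Omega\int\|b-b^\circ\|K\,d\mu\Big\}\le M^{1/2+o(1)}.\tag{A.8}$$

This step has used neither (10) nor the last inequality of (A.1).

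*Step 4: the denominator.* Put $g(b_S)=\sum_{k\in S}g_k(b_k)$ and

$$\Psi(b_J)=\int f(s)\exp\{g(b_S^\circ-Bb_J+s)\}\,ds.$$

By (A.2), the $b_J$-marginal of $K\,d\tilde\mu$ is $e^{b_J^\top\zeta-b_J^\top Hb_J/2}\Psi(b_J)\prod_{k\in J}\pi_T(db_k)$.

Let $\nu$ be the product over $k\in J$ of the laws of $\theta$ given $U=z_k$, with $c=c_k$. Its mean $\bar\nu$ satisfies $\|\bar\nu\|\lesssim\Delta$ on $\Omega$. Jensen's inequality and the independence of coordinates under $\nu$ give

$$\log\int K\,d\tilde\mu\ge\sum_{k\in J}\log L_{c_k}(z_k)-\frac\Lambda2\|\bar\nu\|^2+\int\log\Psi\,d\nu.$$

By Jensen's inequality again and (A.4), the last term is at least

$$v_S^\top(b_S^\circ-B\bar\nu)-\frac\rho{2p_0}\Big\{\|b_S^\circ-B\bar\nu\|^2+T^2\sum_{j,k}B_{jk}^2+\operatorname{tr}C_{SS}^{-1}\Big\},$$

which is $o_p(\log M)$.

For the first term, put $\ell_k(z)=\log L_{c_k}(|z|\wedge t)\le\log L_{c_k}(z)$. Lemma 3(i) gives $\mathbb E\ell_k'(Z)^2\lesssim1/M$. The Gaussian Poincaré inequality states that $\mathrm{Var}F(z)\le\|\mathrm{Cov}(z)\|\,\mathbb E\|\nabla F(z)\|^2$ for Lipschitz $F$ and Gaussian $z$ (Boucheron et al., 2013). It yields

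$$\mathrm{Var}\,\ell_k(Z)\lesssim1/M,\qquad\mathrm{Var}\sum_{k\in J}\ell_k(z_k)\lesssim p/M.$$

The oscillation of $\ell_k$ is at most $\log2$, so

$$\exp\{\mathbb E\ell_k(Z)+\mathrm{Var}\,\ell_k(Z)\}\ge\mathbb Ee^{\ell_k(Z)}\ge\mathbb P(|U|\le t)\ge1-O(T^2q).$$

Thus $\sum_k\mathbb E\ell_k(z_k)\ge-O(pqT^2)=-o(\log M)$, and hence $\log\int K\,d\tilde\mu\ge-o_p(\log M)$. Together with (A.6), this gives

$$\mathbb P\Big(\int K\,d\mu\ge M^{-1/16}\Big)\to1.\tag{A.9}$$

*Step 5: the numerator.* Let $\tilde{\mathbb E}$ denote expectation under the probability measure proportional to $K\,d\tilde\mu$. For $k\in J$ define

$$d_k=c_k^{-1/2}\sup_s|(B^\top\nabla g(s))_k|,\qquad h_k=c_k^{-1/2}\sum_{j\in J\setminus\{k\}}H_{kj}b_j,\qquad u_k=z_k-h_k.$$

Then $|\partial_k\log\Psi|\le c_k^{1/2}d_k$. Since $\|\nabla g\|\le\rho$, we have $d_k\le1$. Since $\|\nabla g-v_S\|\le\rho Tp_0^{-1/2}$, we also have

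$$\sum_kd_k^2\lesssim\|B^\top v_S\|^2+T^2p_0^{-1}\sum_{j,k}B_{jk}^2\lesssim T^2.$$

So only $O(T^4)$ of the nonrandom numbers $d_k$ exceed $1/t$.

Given the other coordinates of $b_J$, the law of $b_k$ is proportional to $\exp(c_k^{1/2}u_kb_k-c_kb_k^2/2)\Psi(b_J)\pi_T(db_k)$. By monotone likelihood ratios, its mean lies between $\psi_{c_k}(u_k-d_k)$ and $\psi_{c_k}(u_k+d_k)$. Let $I_k$ indicate that $|h_k|>1/t$ or $d_k>1/t$. The absolute value of this conditional mean is then at most

$$\psi_{c_k}(|z_k|+2/t)+I_k\psi_{c_k}(|u_k|+1).$$

Consequently, on $\Omega$,

$$\|\tilde{\mathbb E}b_J\|\lesssim\Delta+(\tilde{\mathbb E}Y)^{1/2},\qquad Y=\sum_{k\in J}I_k\psi_{c_k}(|u_k|+1)^2\le pT^2.$$

With $\eta=\hat b-b$, we have $u_k=c_k^{1/2}b_k+c_k^{-1/2}(H\eta_J)_k$. Thus $Y$ is a function of $(b_J,\eta)$. Under the law on the right of (A.7), $u_k$ is distributed as $U$ with $c=c_k$. It is independent of $I_k$, because $I_k$ depends only on the other coordinates of $b_J$.

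Under that law, Chebyshev's inequality and Lemma 3(iii) give $\mathbb P(|h_k|>1/t)\le M^{-1/4+o(1)}$. Therefore

$$\mathbb EY\le qM^{o(1)}(T^4+pM^{-1/4})\le M^{-1/4+o(1)}.$$

The normal variable $v^\top\eta$ has variance tending to zero, so

$$\mathbb E(Ye^{|v^\top\eta|})\le e^T\mathbb EY+pT^2\,\mathbb E\big(e^{|v^\top\eta|}1_{|v^\top\eta|>T}\big)\le M^{-1/4+o(1)}.$$

By (A.7), the same bound holds for $\mathbb E(1_\Omega\int_{\mathcal B}YK\,d\mu)$.

For the coordinates in $S$, integration by parts using (A.2) gives

$$\tilde{\mathbb E}b_S-b_S^\circ=-B\,\tilde{\mathbb E}b_J+C_{SS}^{-1}\tilde{\mathbb E}\nabla g(b_S).$$

Since $x^{1/2}\le M^{-1/8}+M^{1/8}x$, it follows that on $\Omega$

$$\|\tilde{\mathbb E}b-b^\circ\|\lesssim\Delta+\rho+M^{-1/8}+M^{1/8}\tilde{\mathbb E}Y.$$

Multiply by $\int K\,d\tilde\mu$ and replace $\tilde\mu$ by $\mu$, recalling that they agree on $\mathcal B$. With $R_1=M^{1/8}(\int_{\mathcal B}YK\,d\mu+pT^2R_0)$, we obtain on $\Omega$

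$$\Big\|\int(b-b^\circ)K\,d\mu\Big\|\lesssim(\Delta+\rho+M^{-1/8})\int K\,d\mu+R_1,\qquad\mathbb E(1_\Omega R_1)\le M^{-1/8+o(1)}.\tag{A.10}$$

Dividing by $\int K\,d\mu$ and applying (A.9) proves the lemma. □

**Proof of Theorem 1.** Assume (c), and first let $\hat\sigma$ be a nonrandom sequence with $\log(\hat\sigma/\sigma_0)=O(p^{-1/2})$. Then $\xi\sim\mathrm N(0,xC)$ with $x=\sigma_0^2/\hat\sigma^2$. The Kullback–Leibler divergence of this law from $\mathrm N(0,C)$ is $p(x-1-\log x)/2=O(1)$, so it is contiguous to $\mathrm N(0,C)$. The conclusion of Lemma 1 therefore holds along every such sequence. It is thus uniform over $|\log(\hat\sigma/\sigma_0)|\le ap^{-1/2}$ for each fixed $a$. Conditioning on $\hat\sigma$ and using (9) and (12) gives (a). Statement (b) is a special case of (a).

Assume (b), and take $\theta_{0,k}=ar$ for all $k\in S$. Then

$$\sum_{k\in J}\psi(\xi_k)^2+\sum_{k\in S}\kappa(ar+\xi_k)^2\xrightarrow{\rm p}0.$$

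If a sum of $N$ i.i.d. copies of $V\ge0$ tends to zero in probability, then $(\mathbb Ee^{-V})^N\to1$, and so $N\,\mathbb E(V\wedge1)\to0$. Since $\#J\asymp p$, the first sum gives (10). For the second, $\kappa(u)\ge\kappa(ar)/2$ on $[ar-1,ar]$, because $\kappa(u)/u$ is nonincreasing. This gives (11). □

**Proof of Theorem 2.** The ratio of $\psi(u)/u$ to $\int\gamma(1+\gamma)^{-1}d\tilde G$ lies between $e^{-u^2/2}$ and $e^{u^2/2}$. For fixed $p$ and $r=n^{1/2}$, statement (c) is therefore the same as (10)–(11).

Passing from prior (3) to the prior of the theorem changes the posterior expectation of any nonnegative function by a factor bounded away from zero and infinity. When $C=I_p$, apply this to $\gamma_k/(1+\gamma_k)$ and $1/(1+\gamma_k)$. It shows that (b) is equivalent to the same statement under (3), which implies (c) as in Theorem 1. Clearly (a) implies (b).

Now assume (c). Since $\xi=O_p(1)$, it suffices to show that $\mathbb E(b\mid\xi)-b^\circ\to0$ along nonrandom sequences for which $\xi$ converges, $C_n\to C$, and $|\theta_{0,k}|\asymp n^{1/2}$ on $S$.

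Start with prior (3). For $k\in S$, Lemma 2 shows that $\mu_k$ converges vaguely to Lebesgue measure and gives a unit interval about $s$ mass $O(e^{|s|+o(1)s^2})$. For $k\in J$, normalize the prior as $\pi/L(0)$. Multiplying this measure by $e^{-\theta^2/2}$ gives the $\tilde G$-mixture of the laws $\mathrm N(0,\gamma/(1+\gamma))$. Hence $\pi/L(0)$ converges vaguely to $\delta_0$, and by Lemma 2 it gives bounded mass to unit intervals.

The likelihood is $O(e^{-\lambda\|b\|^2/4})$. The posterior of $b$ therefore converges, with its first two moments, to $\mathrm N(C_{[\alpha_0]}^{-1}\xi,C_{[\alpha_0]}^{-1})$.

By the bound on $\mathbb E(\gamma^{-1}\mid\theta)$ in Lemma 2, $\gamma_k\to\infty$ in posterior probability for $k\in S$. Given $\gamma$, the posterior covariance of $b_S$ is at least its covariance given $b_J$ as well, namely $(C_{n,SS}+\Gamma_{SS}^{-1})^{-1}$. Thus the average conditional variance already accounts for the limiting total variance $\operatorname{tr}C_{SS}^{-1}$. The law of total variance gives

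$$\mathbb E\big\{\|\mathbb E(b\mid\gamma,\xi)-b^\circ\|^2\,\big|\,\xi\big\}\to0.$$

This is the expectation of a nonnegative function of $\gamma$, so the convergence also holds under the prior of the theorem. This proves (a).

Prior (4) satisfies the density assumption with $G=G_{1/2}$. The last assertion then follows from Corollary 1. □

**Proof of Corollary 1 and Remark 4.** Put $\chi=(1+w)^{-1}-(1+W)^{-1}$ and $A'=\{(1+W)/(1+w)\}^{1/2}(1-\varpi)/\varpi$. The posterior slab probability $P(u)$ has odds $e^{\chi u^2/2}/A'$, and

$$\psi(u)=u\Big\{\frac w{1+w}+\chi P(u)\Big\},\qquad\kappa(u)=u\Big\{\frac1{1+W}+\chi(1-P(u))\Big\}.\tag{A.11}$$

The first terms in braces meet (10) and (11) exactly when the first two conditions of (14) hold. Assume these two conditions. Then $A'\sim A$ and $(1-\chi)\log p\to0$.

For $x>0$, let $s(x)>0$ solve $se^{s^2/2}=x$. Using $P(u)\le e^{u^2/2}/A'$ and splitting at $|Z|=s(A')$ gives

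$$\mathbb E\{Z^2P(Z)^2\wedge1\}\le2/A'.$$

Conversely, suppose that $A'=O(p)$ along a subsequence. Then $|u|P(u)\gtrsim1$ for $|u|\ge s(p)$, while $\mathbb P(|Z|\ge s(p))\gtrsim1/p$. So (10) is equivalent to $A/p\to\infty$.

If $\log A=o(n)$, then $1-P(an^{1/2})$ is exponentially small in $n$, and (11) holds. If $\log A\gtrsim n$ along a subsequence, then $P(an^{1/2})\to0$ along it for small $a$, and (11) fails. This proves the corollary.

In Remark 4, integration over $|u|\le(\log p)^{1/2}$ gives $\mathbb EP(Z)\gtrsim(\log p)^{1/2}/A$, so $p\,\mathbb EP(Z)\to\infty$. The expected posterior probability of the true model is at most $\{1-\mathbb EP(Z)\}^{p-p_0}\to0$. □

**Proof of Theorem 3.** Note that $p\to\infty$. Assume (15). As in Theorem 1, we may take $\theta_0$ nonrandom and $\xi\sim\mathrm N(0,C)$. A subscript $\varpi$ marks an object formed from $G_\varpi$. Put

$$\varpi_0=p^{-5},\qquad\varpi_1=(4p_0+64\log p)/p\to0.$$

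Both $G_{\varpi_0}$ and $G_{\varpi_1}$ satisfy (14). Choose $M\le p^2$ satisfying (A.1) for $G_{\varpi_1}$.

On $u\ge0$, $\psi_\varpi$ increases and $\kappa_\varpi$ decreases with $\varpi$. Thus (A.9) and (A.10) hold along every sequence in $[\varpi_0,\varpi_1]$, and hence uniformly on that interval, where also $\Delta_\varpi\le\Delta_{\varpi_1}$. In the same way, (A.8) holds uniformly on $[\varpi_0,1]$.

Since $w\to0$ and $\log W=o(n)$, we have, uniformly in $\varpi\ge\varpi_0$ and $k\in S$,

$$\pi_\varpi(\theta_{0,k})=\varpi\phi_W(\theta_{0,k})\{1+O(e^{-n})\},\qquad v_{\varpi,k}=-\theta_{0,k}/W+O(e^{-n}).$$

The second relation shows that the events $\Omega_\varpi$, $\varpi\ge\varpi_0$, contain a common event whose probability tends to one.

Write the prior of $b$ given $\varpi$ as $V(\varpi)\mu_\varpi$. By the first relation, uniformly on $[\varpi_0,1]$,

$$V(\varpi)\propto(1+o(1))\,\varpi^{p_0}(1-x\varpi)^{p-p_0},\qquad x=1-\frac{\mathbb P(W^{1/2}|Z|\le T)}{\mathbb P(w^{1/2}|Z|\le T)}\to1.$$

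The function $\varpi^{p_0}(1-x\varpi)^{p-p_0}$ increases on $[0,1/p]$. The fraction of its integral over $[0,1/x]$ that lies above $\varpi_1$ equals $\mathbb P\{\mathrm{Bin}(p+1,x\varpi_1)\le p_0\}$. By Chernoff's bound this is at most $p^{-4}$. With $V_*=\int_{\varpi_0}^{\varpi_1}V$, we conclude that

$$\varpi_0V(\varpi_0)+\int_{\varpi_1}^1V\lesssim p^{-4}V_*\le M^{-2}V_*.\tag{A.12}$$

Now

$$\mathbb E(b\mid\xi)-b^\circ=\frac{\int_0^1V(\varpi)\int(b-b^\circ)K\,d\mu_\varpi\,d\varpi}{\int_0^1V(\varpi)\int K\,d\mu_\varpi\,d\varpi}.$$

By (A.9), Fubini's theorem and Markov's inequality, the denominator exceeds $M^{-1/16}V_*/2$ with probability tending to one. By (A.10), the interval $[\varpi_0,\varpi_1]$ contributes to the norm of the numerator at most $o_p(1)$ times the denominator, plus $O_p(M^{-1/8+o(1)})V_*$.

For $\varpi<\varpi_0$, the prior is at most $(1-\varpi_0)^{-p}\le2$ times the prior at $\varpi_0$. By (A.8) and (A.12), the two outer intervals therefore contribute $O_p(M^{-3/2+o(1)})V_*$. This proves (a), which implies (b).

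Conversely, assume (b) and take $\theta_{0,k}=an^{1/2}$ on $S$. Put $u=\theta_0+\xi$ and $\alpha=\{k:\gamma_k=W\}$, and let $P_k$ be the posterior probability that $k\in\alpha$. The posterior mean and shrinkage of coordinate $k$ are given by (A.11) at $u_k$, with $P_k$ in place of $P(u_k)$.

The first terms in braces force $pw^2\to0$ and $W/(np_0)^{1/2}\to\infty$. The second term of the shrinkage then gives $n\sum_{k\in S}(1-P_k)^2\xrightarrow{\rm p}0$. By the Cauchy–Schwarz inequality, the posterior probability of $\alpha\supseteq S$ tends to one.

Given the other hypervariances, of which $j$ equal $W$, the posterior odds of $k\in\alpha$ are

$$\frac{j+1}{p-j}\Big(\frac{1+w}{1+W}\Big)^{1/2}e^{\chi u_k^2/2}.$$

The first factor is at most $p$. If $\log W\gtrsim n$ along a subsequence, then for small $a$ and $k\in S$ we would have $P_k\xrightarrow{\rm p}0$ along it. Hence $\log W=o(n)$.

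For $k\in J$, the first factor is at least $p_0/p$ when $\alpha\supseteq S$. Choose $\varpi$ with $\varpi/(1-\varpi)=p_0/p$. With probability tending to one, $|\mathbb E(\theta_k\mid\tilde y)|\ge|\psi_\varpi(\xi_k)|/2$ for all $k\in J$. As in Theorem 1, $G_\varpi$ must satisfy (10). The proof of Corollary 1 now gives $A/p=W^{1/2}/p_0\to\infty$, which completes (15). □

**Proof of Corollary 2.** The substitution $s=\gamma/(1+\gamma)$, as in van der Pas et al. (2014), gives

$$L(u)=\text{const}\cdot\tau\int_0^1\frac{s^{-1/2}e^{su^2/2}}{s+\tau^2(1-s)}\,ds.$$

Put $R(u)=\tau e^{u^2/2}/(1+u^2)$. The denominator of the integrand lies in $[s,1]$, and $L(0)\asymp1$. Hence, for $u\ge0$,

$$L'(u)\asymp uR(u),\qquad L(u)\asymp1+R(u),\qquad\psi(u)\asymp\frac{uR(u)}{1+R(u)}.$$

Splitting the expectation at the larger root of $\tau e^{u^2/2}=u$ gives $\mathbb E\{\psi(Z)^2\wedge1\}\asymp\tau/\log(1/\tau)$. So (10) is equivalent to $p\tau/\log(1/\tau)\to0$, that is, to $\tau=o(p^{-1}\log p)$.

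Next, $\kappa(u)=u\,\mathbb E(1-s\mid u)$. The weight multiplying $e^{su^2/2}$ in the integrand decreases in $s$, and it is bounded above and below on $[1/2,1]$. Comparison with a constant weight gives a lower bound, and splitting at $s=1/2$ gives an upper bound. For $u\ge1$ they read

$$u^{-1}\lesssim\kappa(u)\lesssim u^{-1}+\tau^{-1}u^3e^{-u^2/4}.$$

Thus (11) requires $p_0=o(r^2)$, and it holds if in addition $\log(1/\tau)=o(r^2)$. If $\log(1/\tau)\gtrsim r^2$ along a subsequence, then $R(ar)\to0$ along it for small $a$. In that case $\kappa(ar)\sim ar$, and (11) fails. □
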